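# THE SOLID-ANGLE EXPANSION OF LATTICE POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We weight each vertex of a lattice polytope in $[0,\Delta]^n$ by the normalized solid angle of its normal cone, which is the probability that the vertex is optimal for a standard Gaussian objective function. We ask whether the graph of the polytope can have a bottleneck with respect to these weights. We prove that the neighbors of any vertex set of weight $t$ have total weight $\Omega\big(t(1-t)/(\Delta^4n^{3/2})\big)$, although individual normal cones can be exponentially thin. The exponent $3/2$ is best possible for every fixed $\Delta\ge2$, and for $2\le\Delta\le n$ the bound is tight up to a factor $O(\Delta)$. For 0-1 polytopes, the worst-case order is $n^{-1/2}$ instead.

**Key words:** lattice polytope, normal fan, vertex expansion, simplex method, Gaussian measure.

## 1. Introduction and statement of the results

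Let $S\subset\mathbb Z^n$ be finite and nonempty, and let $\Delta\ge1$ be an integer such that any two elements of $S$ differ by at most $\Delta$ in every component. We write $P$ for the convex hull of $S$ and $V$ for its vertex set. We do not require $P$ to have full dimension. The *normal cone* $C(x)$ of a vertex $x$ consists of the vectors $c$ for which $x$ solves

$$\min\{c^Tx' : x'\in S\}. \tag{1.1}$$

Chubanov [5] solves (1.1) with a feasibility oracle and an oracle that tests membership in normal cones. His simplex method starts from an objective function with a known unique minimizer, changes its coefficients one at a time, and follows the minimizer along the edges of $P$. A coordinate line passes through the interiors of at most $\Delta+1$ normal cones, so the path has at most $n\Delta$ edges.

The existence of short paths does not exclude that all of them run through vertices that are hardly ever optimal. To make this precise, let $g$ be a standard Gaussian vector in $\mathbb R^n$ and define the *weight* of $A\subseteq V$ by

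$$\omega(A)=\Pr[g\in C(A)],\qquad C(A)=\bigcup_{x\in A}C(x).$$

Let $N(A)$ be the set of vertices outside $A$ that are adjacent to a vertex of $A$. Our question is: *how small can $\omega(N(A))$ be, compared to the weights of $A$ and of its complement?*

For $\Delta=1$, Chubanov's path gives a first answer. Follow it between two independent Gaussian objective functions. The objective function obtained after any number of coefficients has been replaced is again standard Gaussian, and the path visits only the minimizers of these $n+1$ functions. Hence $\omega(A)(1-\omega(A))\le(n+1)\,\omega(N(A))$.

For $\Delta\ge2$ this argument fails, because the path crosses further cones while a single coefficient changes. Moreover, cones can now be exponentially thin. Let $\mathbf e^i$ be the unit vectors, and let $S$ consist of $\mathbf 0$ and the vectors $b^i=\mathbf e^i-\sum_{j>i}\mathbf e^j$. Then $\Delta=2$ and $\sum_i2^{i-1}b^i=\mathbf 1$, so every $y\in C(\mathbf 0)$ satisfies

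$$0\le y_n\le 2^{1-n}\,\mathbf 1^Ty. \tag{1.2}$$

Our main result says that such cones cannot be assembled into a bottleneck.

**Theorem 1.1.** *There is an absolute constant $K_0\ge1$ such that, with $\Lambda=K_0\Delta^4n^{3/2}$, every $A\subseteq V$ satisfies*

$$\omega(N(A))\ \ge\ \frac{\omega(A)(1-\omega(A))}{\Lambda}.$$

The dependence on the dimension cannot be improved.

**Theorem 1.2.** *There is an absolute constant $n_0$ with the following property. For all $n\ge n_0$ and $\Delta\ge2$, there are a lattice polytope in $[0,\Delta]^n$ and a set $A$ of its vertices such that $1/4\le\omega(A)\le3/4$ and*

$$\omega(N(A))=O\left(\frac{1}{\Delta^2\min\{\Delta,n\}\,n^{3/2}}\right).$$

The binary case has a different exponent. It is much easier, and we treat it in the appendix.

**Proposition 1.1.** *If $\Delta=1$, then $\omega(N(A))=\Omega\big(\omega(A)(1-\omega(A))/\sqrt n\big)$ for all $A\subseteq V$. This order is attained on the cube.*

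**Corollary 1.1.** *(a) If a set $D\subseteq V$ with $\omega(D)\le1/(6\Lambda)$ is deleted from the graph of $P$, then the remaining graph has a connected component of weight at least $1-4\Lambda\,\omega(D)$.*

*(b) If $P$ has at least three vertices, then there is a reversible Markov chain that moves only along edges of $P$ (or stays in place), has stationary distribution $\omega$, and has spectral gap $\Omega\big(1/(\Delta^8n^4\log(\Delta+1))\big)$.*

*Proof.* (a) Every union $A$ of components satisfies $N(A)\subseteq D$. If all components had weight below $1/4$, some union would have weight in $[1/4,1/2]$, and Theorem 1.1 would give $3/16\le\Lambda\,\omega(D)\le1/6$. So some component has weight at least $1/4$. Apply the theorem to it.

(b) Let $\psi$ be the minimum of $1$ and of the ratios $\omega(N(A))/\omega(A)$ with $0<\omega(A)\le1/2$. Kwok, Lau, and Tung [14, Theorem 1.4] show that, for any distribution $\omega$ on a graph of maximum degree $d$, there is such a chain with gap $\Omega(\psi^2/\log d)$. Here $\psi\ge1/(2\Lambda)$ and $d\le(\Delta+1)^n$. ■

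The closest earlier result is due to Bonifas, Di Summa, Eisenbrand, Hähnle, and Niemeier [3]. They use the same weights and prove expansion $\Omega(1/(D_0^2n^{5/2}))$ for polytopes whose integer constraint matrix has subdeterminants at most $D_0$ in absolute value. Their proof bounds the ratio of surface to volume for every single cone. The related algorithms of Eisenbrand and Vempala [8] and of Dadush and Hähnle [6] also need all cones to be wide. By (1.2), a bound on the coordinates of the vertices gives no such guarantee. We know of no earlier inverse-polynomial bound for these weights on all lattice polytopes, even for $\Delta=2$. Narayanan, Shah, and Srivastava [19] obtain a spectral gap on polytope graphs, but for a different measure and for a continuous-time chain whose jump rates must be bounded separately.

For the counting measure, the expansion of polytope graphs has been studied in connection with the conjecture of Mihail and Vazirani on 0-1 polytopes [16]. With that measure, Theorem 1.1 would be false. Gillmann [10] constructed 0-1 polytopes with exponentially small vertex expansion (see also [14]), and Cardinal and Pournin [4] constructed polytopes with $\Delta=2$ and exponentially small edge expansion.

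Other properties of 0-1 polytopes may or may not survive the passage to larger $\Delta$. The diameter bound of Naddef [18] does, as shown by Kleinschmidt and Onn [13], and short paths can be constructed [5, 7]. On the other hand, Black [2] recently used thin normal cones to show that the monotone diameter can be exponential for $\Delta=3$. Expansion with respect to $\omega$ remains inverse-polynomial, and its worst case loses exactly one power of $n$ between $\Delta=1$ and $\Delta=2$.

Our proof extends Chubanov's count from coordinate lines to coordinate planes. In each such plane, thin pieces of the normal fan occupy little room (Section 3). These estimates are in the spirit of the isolation lemma [17] and its extension by Beier and Vöcking [1]. Summing them over all planes would give an additive error that is useless for small sets $A$ and too weak for large ones. We therefore select the relevant planes by a load-balancing argument (Section 4). In Section 5 we apply it to a layer around the boundary of $C(A)$. Section 6 contains the examples.

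## 2. Notation and basic notions

The law and the density of $g$ are denoted by $\gamma$ and $\varphi$. All other random vectors are independent of $g$. The Euclidean norm is $\|\cdot\|$, and $\sigma$ is the $(n-1)$-dimensional surface measure. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Theorem 1.1 is trivial for $n=1$, so we assume $n\ge2$.

The cones $C(x)$, $x\in V$, have full dimension, cover $\mathbb R^n$, and meet in common faces. Two of them share a facet exactly when their vertices are adjacent; see [22]. We call such a facet a *wall*. Up to the end of Section 5 we fix $A\subseteq V$ and put

$$M=N(A),\qquad \Gamma=\partial C(A).$$

The set $\Gamma$ is the union of the walls $C(a)\cap C(m)$ with $a\in A$ and $m\in M$.

An *$i$-line* is a line parallel to $\mathbf e^i$. An *$ij$-plane* is a two-dimensional plane parallel to $\mathbf e^i$ and $\mathbf e^j$, where $\{i,j\}$ is an unordered pair of distinct indices. From now on, *lines* and *planes* are always of this kind. We identify $i$-lines with points of $\mathbb R^{n-1}$ and $ij$-planes with points of $\mathbb R^{n-2}$. We write $|\cdot|$ for the Lebesgue measure of a set of points, lines, or planes, where $\mathbb R^0$ has measure one. Measures and integrals over a family of lines or planes are summed over the directions. All sets and families are understood to be measurable.

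A family $\mathcal P$ of planes *covers* a point or a line if **all** planes containing that point or line belong to $\mathcal P$.

A line or plane is *generic* if it is transversal to every face of a normal cone that it meets, that is, if its direction space and the face together span $\mathbb R^n$. Almost all lines and planes are generic. A generic line passes from one cone to the next by crossing the relative interior of a wall.

The next two lemmas are proved in the appendix.

**Lemma 2.1.** *A line meets the interiors of at most $\Delta+1$ normal cones, and a plane meets the interiors of at most $4\Delta^2$. A generic plane meets at most $12\Delta^2$ walls in sets of positive length.*

**Lemma 2.2.** *Let $m,x,x'$ be distinct vertices, $u=x-m$, and $v=x'-m$. Let $s$ be the number of indices $i$ with $(u_i,v_i)\ne(0,0)$. Then $u$ and $v$ are linearly independent, $\|u\|,\|v\|\le\Delta\sqrt s$, and at least $s/2$ pairs $i<j$ satisfy $|u_iv_j-u_jv_i|\ge1$.*

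We also need the Gaussian $L^1$ Poincaré inequality [21, 15]. Every bounded Lipschitz function $\Psi$ satisfies

$$\int\Big|\Psi-\int\Psi\,d\gamma\Big|\,d\gamma\le2\int\|\nabla\Psi\|\,d\gamma. \tag{2.1}$$

Approximating an indicator function, we get for every finite union $Y$ of full-dimensional polyhedra

$$\gamma(Y)(1-\gamma(Y))\le\int_{\partial Y}\varphi\,d\sigma. \tag{2.2}$$

## 3. Thin lines and narrow points

Call a generic line $L$ *$\varepsilon$-thin* if, for some vertex $m$, the intersection $L\cap C(m)$ is a segment whose length lies in $(0,\varepsilon]$.

**Lemma 3.1.** *The $\varepsilon$-thin lines covered by a family $\mathcal P$ of planes have measure at most $16\Delta^4\varepsilon|\mathcal P|$.*

*Proof.* Let $L$ be an $\varepsilon$-thin $i$-line, with $m$ as in the definition. The ends of $L\cap C(m)$ lie in the relative interiors of two different walls $C(m)\cap C(x)$ and $C(m)\cap C(x')$. Put $u=x-m$ and $v=x'-m$. Transversality gives $u_iv_i\ne0$. Since $u$ and $v$ are linearly independent, there is an index $j$ with $u_iv_j-u_jv_i\neq0$. Call such an index a *witness* for $L$. When $L$ is moved in the direction $\mathbf e^j$, the length $t$ of its intersection with $C(m)$ changes at the rate

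$$\left|\frac{\partial t}{\partial y_j}\right|=\left|\frac{u_j}{u_i}-\frac{v_j}{v_i}\right|\ge\frac1{\Delta^2}.$$

Now fix an $ij$-plane and a cone $C(m)$ whose interior meets it. Suppose that the $i$-lines of this plane meet $C(m)$ in bounded sets. Then $t$ is a nonnegative concave function of $y_j$ on an interval. The points where $t'\ge\Delta^{-2}$ lie in an interval on which $t$ grows at least at this rate. So those among them with $t\le\varepsilon$ have measure at most $\Delta^2\varepsilon$. The same holds for the points where $t'\le-\Delta^{-2}$.

By Lemma 2.1, the $\varepsilon$-thin $i$-lines of this plane with witness $j$ therefore have one-dimensional measure at most $8\Delta^4\varepsilon$. The same bound holds with $i$ and $j$ interchanged. Integrate over $\mathcal P$. ■

We need a similar estimate on the surface $\Gamma$. Put

$$\eta=10^{-7}\Delta^{-4}n^{-3/2}.$$

Let $y$ lie in the relative interior of a wall $C(a)\cap C(m)$ with $a\in A$ and $m\in M$. Call $y$ *narrow* if

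$$y^T(x-m)\le2\eta\|x-m\|\quad\text{for some }x\in V\setminus\{a,m\}, \tag{3.1}$$

and *wide* otherwise. Let $\Gamma^+$ be the set of wide points. Up to a $\sigma$-null set, every point of $\Gamma$ is narrow or wide.

**Lemma 3.2.** *The narrow points covered by a family $\mathcal P$ of planes have surface measure at most $192\Delta^4\eta|\mathcal P|$.*

*Proof.* Consider a wall $W=C(a)\cap C(m)$ in $\Gamma$ and put $u=a-m$. For $i<j$ with $(u_i,u_j)\neq(0,0)$, the vector $d=u_j\mathbf e^i-u_i\mathbf e^j$ is parallel to $W$. On the relative interior of $W$ define

$$\tau_{ij}(y)=\sup\{\tau\ge0: y+\tau d\in W,\ y-\tau d\in W\},\qquad h_{ij}(y)=\min\left\{\frac1{\|u\|^2},\ \frac{4\eta^2}{\tau_{ij}(y)^2}\right\}.$$

If $u_i=u_j=0$, put $h_{ij}=0$ on $W$.

Let $y$ be narrow. Take $x$ as in (3.1), put $v=x-m$, and let $s$ be as in Lemma 2.2. For at least $s/2$ pairs $i<j$ we have $|d^Tv|\ge1$. Since $z^Tv\ge0$ for all $z\in W$, each such pair satisfies

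$$\tau_{ij}(y)\le y^Tv\le2\eta\Delta\sqrt s,$$

and hence $h_{ij}(y)\ge1/(\Delta^2s)$. Therefore

$$\sum_{i<j}h_{ij}(y)\ge\frac1{2\Delta^2}\quad\text{at every narrow point }y. \tag{3.2}$$

Next, fix $i<j$ with $(u_i,u_j)\ne(0,0)$. An $ij$-plane that meets $W$ does so in an interval of points $y^0+\tau d$. In terms of $\tau$ and of the $n-2$ coordinates specifying the plane, the measure $\sigma$ on $W$ has density $\|u\|$. Indeed, if $u_i\ne0$, say, then $\sigma$ has density $\|u\|/|u_i|$ in the coordinates other than $y_i$, and $|dy_j|=|u_i|\,d\tau$.

The number $\tau_{ij}$ is the parameter distance to the nearer end of the interval. So the contribution of $W$ to $\int h_{ij}\,d\sigma$ in one plane is at most

$$2\|u\|\int_0^\infty\min\left\{\frac1{\|u\|^2},\frac{4\eta^2}{\tau^2}\right\}d\tau=8\eta.$$

By Lemma 2.1, a generic plane contributes at most $96\Delta^2\eta$ in total. Hence the integral of $\sum_{i<j}h_{ij}$ over the covered points of $\Gamma$ is at most $96\Delta^2\eta|\mathcal P|$. Now use (3.2). ■

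Wide points, in contrast, force $C(M)$ to have volume. For a random vector $\zeta$ put

$$\mu(\zeta)=\Pr[g+\zeta\in C(M)],\qquad J(\zeta)=\int_{\Gamma^+}\mathbb E\,\varphi(y-\zeta)\,d\sigma(y).$$

Both quantities are linear in the law of $\zeta$.

**Lemma 3.3.** *If the law of $\zeta$ is invariant under orthogonal maps, then $\mu(\zeta)=\omega(M)$ and $J(\zeta)\le2\omega(M)/\eta$.*

*Proof.* The density $p(y)=\mathbb E\,\varphi(y-\zeta)$ of $g+\zeta$ depends only on $\|y\|$, and $C(M)$ is a union of cones. This gives the first claim.

For a wide point $y\in C(a)\cap C(m)$, put $\nu=(a-m)/\|a-m\|$ and $z=y+t\nu$, where $0<t\le\eta$. The quantity $z^T(x-m)/\|x-m\|$ equals $t$ for $x=a$. For every vertex $x\notin\{a,m\}$ it exceeds $2\eta-t\ge t$. So $z$ lies in the interior of $C(m)$, and $z$ determines $m$, $a$, $t$, and $y$. Thus $(y,t)\mapsto z$ is an injection of $\Gamma^+\times(0,\eta]$ into $C(M)$ with Jacobian one.

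Since $\nu^Ty=0$, we have $p(y+t\nu)=p(y-t\nu)$. Moreover, for every $w$,

$$\tfrac12\big(\varphi(w+t\nu)+\varphi(w-t\nu)\big)=e^{-t^2/2}\cosh(t\nu^Tw)\,\varphi(w)\ge\tfrac12\varphi(w).$$

Taking $w=y-\zeta$ and averaging, we get $p(y+t\nu)\ge p(y)/2$. Hence $\omega(M)=\int_{C(M)}p\ge\eta J(\zeta)/2$. ■

## 4. Distributing a set among coordinate lines

Lemmas 3.1 and 3.2 are useful for sets that can be covered by few planes. The following lemma finds such subsets, on all scales at once, inside an arbitrary set. It uses a continuous version of balanced load assignments; see Hajek [11]. Passing to an extremal subset to control two-step growth follows an idea in Petridis' proof of Plünnecke's inequality [20]. For convex bodies, related inequalities between projections appear in [9].

**Lemma 4.1.** *Let $Q\subset\mathbb R^n$ be a bounded Borel set. There is a function $\lambda\ge0$ on lines, called the load, which vanishes on lines that miss $Q$ and satisfies $\int\lambda=|Q|$, with the following property. For $\alpha>0$, let $\mathcal L_\alpha$ be the family of lines with $\lambda\ge\alpha$. Then there are a set $X_\alpha\subseteq Q$ and a family $\mathcal P_\alpha$ of planes such that*

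(i) $|X_\alpha|=\int_{\mathcal L_\alpha}\lambda$;

(ii) *$\mathcal P_\alpha$ covers all points of $X_\alpha$ and almost all lines of $\mathcal L_\alpha$;*

(iii) $|\mathcal P_\alpha|\le\dfrac{|\mathcal L_\alpha|}{2\alpha}\le\dfrac{|X_\alpha|}{2\alpha^2}$.

*Proof.* Consider the tuples $(p_1,\dots,p_n)$ of nonnegative functions whose sum is the indicator function of $Q$. Given such a tuple, define the load of an $i$-line $L$ by $\lambda(L)=\int_Lp_i$. Then $\int\lambda=|Q|$.

The tuples form a closed, bounded, convex subset of $L^2(Q)^n$, and $\int\lambda^2$ is a continuous convex functional on it. So a minimizing tuple exists, and we fix a Borel version of one. Let $\lambda_i(y)$ be the load of the $i$-line through $y$. By optimality, every other tuple $q$ satisfies

$$\sum_i\int_Q\lambda_i\,(q_i-p_i)\ge0.$$

Choose $q$ so that it assigns every point to a line of least load. It follows that, for almost every $y\in Q$,

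$$p_i(y)>0\ \Longrightarrow\ \lambda_i(y)=\min_j\lambda_j(y). \tag{4.1}$$

Put $X=\{y\in Q:\min_j\lambda_j(y)\ge\alpha\}$. Every line meeting $X$ belongs to $\mathcal L_\alpha$. Conversely, by (4.1), almost every $i$-line $L\in\mathcal L_\alpha$ satisfies

$$\int_{L\cap X}p_i=\lambda(L)\ge\alpha. \tag{4.2}$$

Thus $|X|=\int_{\mathcal L_\alpha}\lambda\ge\alpha|\mathcal L_\alpha|$.

Let $\mathcal P_\alpha$ consist of the planes that meet $X$ in a set of positive area. By Fubini's theorem, the points of $X$ that are not covered form a null set. Delete them to obtain $X_\alpha$. By (4.2), almost every uncovered line of $\mathcal L_\alpha$ meets this null set in length at least $\alpha$. So the uncovered lines of $\mathcal L_\alpha$ form a null family. This proves (i), (ii), and the second inequality of (iii).

Fix $i$, and let $\ell_i(y)$ be the length of the intersection of $X$ with the $i$-line through $y$. The $i$-lines in $\mathcal L_\alpha$ have measure

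$$\int_X\frac1{\ell_i}\ \ge\ \sum_{j\ne i}\int_X\frac{p_j}{\ell_i}. \tag{4.3}$$

For an $ij$-plane $\Pi\in\mathcal P_\alpha$, let $T$ be the set of values of $y_i$ for which the corresponding $j$-line of $\Pi$ belongs to $\mathcal L_\alpha$. Every point of $X\cap\Pi$ has $y_i\in T$. Hence $0<|T|<\infty$, and $\ell_i\le|T|$ on $\Pi$. By (4.2), almost every such plane satisfies $\int_{X\cap\Pi}p_j\ge\alpha|T|$, and so

$$\int_{X\cap\Pi}\frac{p_j}{\ell_i}\ge\alpha.$$

Insert this into (4.3) and sum over $i$. Every plane is counted twice, which gives $|\mathcal L_\alpha|\ge2\alpha|\mathcal P_\alpha|$. ■

## 5. The expansion inequality

Put $\rho=n^{-1/2}$. We will average the indicator function of $C(A)$ over a random shift and estimate the layer where the average is close to $1/2$. Condition (5.1) below says that there is enough surface of $\Gamma$ near every part of this layer.

**Proposition 5.1.** *Let $\xi$ and $\zeta$ be random vectors, and let $F(w)=\Pr[w+\xi\in C(A)]$. Suppose that every bounded Borel set $X\subseteq\{1/4\le F\le3/4\}$ satisfies*

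$$|X|\le6\rho\ \mathbb E\,\sigma\big(\Gamma\cap(X+\zeta)\big). \tag{5.1}$$

*Then*

$$\gamma\{3/8\le F\le5/8\}=O\big(\Delta^4n\,\mu(\xi)+\rho J(\zeta)\big).$$

*Proof.* **Choosing the layer.** For $0<\kappa\le1/4$ let

$$U_\kappa=\{1/4+\kappa\le F\le3/4-\kappa\}.$$

Fix $\kappa$ for which $\kappa^2\gamma(U_\kappa)$ is at least half of its supremum. Put $U=U_\kappa$ and $U'=U_{\kappa/2}$. Then

$$\gamma(U')\le8\gamma(U),\qquad\gamma\{3/8\le F\le5/8\}=\gamma(U_{1/8})\le128\kappa^2\gamma(U). \tag{5.2}$$

Let $G(w)=\Pr[w+\xi\in C(M)]$ and $E=\{G\ge\kappa/4\}$. Since $\int G\,d\gamma=\mu(\xi)$, we have $\gamma(E)\le4\mu(\xi)/\kappa$.

We first work with Lebesgue measure in a box $R=\prod_i[-r_i,r_i]$. Apply Lemma 4.1 to

$$Q=(R\cap U)\setminus E,$$

and put $\alpha=1/(32n)$. A line $L$ with $0<\lambda(L)<\alpha$ is *of the first kind* if almost all points of $L\cap R$ lie in $U'\cup E$, and *of the second kind* otherwise. Let $I_1$ and $I_2$ be the integrals of $\lambda$ over these two families. Then

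$$|Q|=|X_\alpha|+I_1+I_2. \tag{5.3}$$

**The set $X_\alpha$.** For each value of $\zeta$, the translated family $\mathcal P_\alpha+\zeta$ covers $X_\alpha+\zeta$. By Lemmas 3.2 and 4.1(iii), the narrow points contribute at most

$$6\rho\cdot192\Delta^4\eta\cdot\frac{|X_\alpha|}{2\alpha^2}=589824\,\Delta^4n^{3/2}\eta\,|X_\alpha|\le\frac{|Q|}4$$

to the right-hand side of (5.1) for $X=X_\alpha$. Therefore

$$|X_\alpha|\le\frac{|Q|}4+6\rho\ \mathbb E\,\sigma\big(\Gamma^+\cap(R+\zeta)\big). \tag{5.4}$$

**Lines of the first kind.** The $i$-lines of this kind have measure at most $|R\cap(U'\cup E)|/(2r_i)$. Hence

$$I_1\le\alpha H\,|R\cap(U'\cup E)|,\qquad\text{where } H=\sum_i\frac1{2r_i}. \tag{5.5}$$

**Lines of the second kind.** For such a line $L$, the segment $L\cap R$ contains points $w\in U\setminus E$ and $w'\notin U'\cup E$. They satisfy

$$|F(w)-F(w')|\ge\kappa/2,\qquad G(w)<\kappa/4,\qquad G(w')<\kappa/4.$$

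So, with probability at least $\kappa/4$, one of the points $w+\xi$ and $w'+\xi$ lies in $C(A)$ and the other lies outside $C(A)\cup C(M)$.

Suppose that this happens and that $L+\xi$ is generic. Move from the point in $C(A)$ to the other point. On leaving $C(A)$ for the last time we enter a cone $C(m)$ with $m\in M$, and we leave that cone before arriving. Thus, for every $\varepsilon>0$, either $L+\xi$ is $\varepsilon$-thin, or $(L\cap R)+\xi$ meets $C(M)$ in length greater than $\varepsilon$. The expectation of this length is $t(L)=\int_{L\cap R}G$. By Markov's inequality,

$$\frac\kappa4\le\Pr[L+\xi\text{ is not generic or is }\varepsilon\text{-thin}]+\frac{t(L)}\varepsilon. \tag{5.6}$$

For $l\ge1$ put $\alpha_l=2^{-l}\alpha$, and let $\mathcal K_l\subseteq\mathcal L_{\alpha_l}$ consist of the lines of the second kind with $\alpha_l\le\lambda<2\alpha_l$. Take

$$\varepsilon=\theta\alpha_l,\qquad\theta=\frac{\kappa}{512\Delta^4}.$$

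Fix a value of $\xi$ and apply Lemma 3.1 to the family $\mathcal P_{\alpha_l}+\xi$. Together with Lemma 4.1, it shows that the lines $L\in\mathcal K_l$ for which $L+\xi$ is $\varepsilon$-thin have measure at most

$$16\Delta^4\theta\alpha_l|\mathcal P_{\alpha_l}|\le8\Delta^4\theta\,|\mathcal L_{\alpha_l}|.$$

The lines for which $L+\xi$ is not generic have measure zero. Integrating (5.6) over $\mathcal K_l$ and multiplying by $8\alpha_l/\kappa$, we obtain

$$\int_{\mathcal K_l}\lambda\le2\alpha_l|\mathcal K_l|\le\frac{\alpha_l|\mathcal L_{\alpha_l}|}8+\frac{4096\Delta^4}{\kappa^2}\int_{\mathcal K_l}t.$$

Now sum over $l$. We have $\sum_l\alpha_l|\mathcal L_{\alpha_l}|\le2\int\lambda=2|Q|$. The families $\mathcal K_l$ are disjoint, and the integral of $t$ over all lines is $n\int_RG$. Hence

$$I_2\le\frac{|Q|}4+\frac{4096\Delta^4n}{\kappa^2}\int_RG. \tag{5.7}$$

**Returning to the Gaussian measure.** Substituting (5.4), (5.5), and (5.7) into (5.3), we get for every box $R$

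$$\frac{|(R\cap U)\setminus E|}2\le\alpha H|R\cap(U'\cup E)|+\frac{4096\Delta^4n}{\kappa^2}\int_RG+6\rho\ \mathbb E\,\sigma\big(\Gamma^+\cap(R+\zeta)\big). \tag{5.8}$$

Let $\varphi_1$ be the one-dimensional standard Gaussian density. Consider the measure $d\beta=\prod_ir_i\varphi_1(r_i)\,dr_i$ on $(0,\infty)^n$. For $s\ge0$,

$$\int_s^\infty r\varphi_1(r)\,dr=\varphi_1(s),\qquad\int_s^\infty\varphi_1(r)\,dr\le2\varphi_1(s).$$

So, for every $w\in\mathbb R^n$,

$$\int1_R(w)\,d\beta=\varphi(w),\qquad\int H\,1_R(w)\,d\beta\le n\varphi(w).$$

Integrating (5.8) with respect to $\beta$ gives

$$\frac{\gamma(U)-\gamma(E)}2\le\frac{\gamma(U')+\gamma(E)}{32}+\frac{4096\Delta^4n}{\kappa^2}\mu(\xi)+6\rho J(\zeta).$$

Since $\gamma(U')\le8\gamma(U)$ and $\gamma(E)\le4\mu(\xi)/\kappa$, it follows that $\kappa^2\gamma(U)=O(\Delta^4n\,\mu(\xi)+\rho J(\zeta))$. By (5.2), this proves the proposition. ■

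We use the proposition twice: to bound the gradient of a smoothed indicator function, and to bound the error of the smoothing.

**Proof of Theorem 1.1.** Let $f$ be the indicator function of $C(A)$. Let $z$ be a centered Gaussian vector with covariance matrix $\rho^2I$ and density $\varphi_\rho$, and put $F(w)=\mathbb Ef(w+z)$.

If $1/4\le F(w)\le3/4$, then (2.2), applied to $(C(A)-w)/\rho$, gives

$$\rho\int_\Gamma\varphi_\rho(y-w)\,d\sigma(y)\ge\frac3{16}>\frac16.$$

Integration over $w\in X$ yields (5.1) for $\xi=\zeta=z$. Since $\rho/\eta=O(\Delta^4n)$, Proposition 5.1 and Lemma 3.3 give

$$\gamma\{3/8\le F\le5/8\}=O\big(\Delta^4n\,\omega(M)\big). \tag{5.9}$$

Next, let $b,b'$ be fixed vectors with $\|b-b'\|\le\rho$. Let $\xi$ be uniform on $\{b,b'\}$, and let $\zeta$ be uniform on the segment $[b,b']$. The function $w\mapsto\Pr[w+\xi\in C(A)]$ takes only the values $0$, $1/2$, and $1$. It equals $1/2$ exactly when $f(w+b)\ne f(w+b')$, and then the segment $w+[b,b']$ meets $\Gamma$. So any set $X$ of such points $w$ is contained in the image of the map

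$$\Gamma\times[0,1]\to\mathbb R^n,\qquad(y,t)\mapsto y-b-t(b'-b).$$

The Jacobian of this map is at most $\rho$, and the preimage of $X$ has measure $\mathbb E\,\sigma(\Gamma\cap(X+\zeta))$. Thus (5.1) holds again, and

$$\Pr[f(g+b)\ne f(g+b')]=O\big(\Delta^4n\,\mu(\xi)+\rho J(\zeta)\big). \tag{5.10}$$

For a given value of $z$, put $k=\lceil\|z\|/\rho\rceil$. Apply (5.10) to $b=lz/k$ and $b'=(l+1)z/k$ for $l=0,\dots,k-1$. Then average over the direction of $z$, keeping $\|z\|$ and hence $k$ fixed. The averaged laws of $\xi$ and $\zeta$ are orthogonally invariant. By Lemma 3.3, each of the $k$ steps contributes $O(\Delta^4n\,\omega(M))$. Since $\mathbb Ek\le\sqrt n+1$, the union bound gives

$$\int|f-F|\,d\gamma=\Pr[f(g)\ne f(g+z)]=O\big(\Delta^4n^{3/2}\omega(M)\big). \tag{5.11}$$

Finally, put $\Psi=\min\{1,\max\{0,4F-3/2\}\}$. Since $f$ takes only the values $0$ and $1$, we have $|f-\Psi|\le2|f-F|$. From $\nabla F(w)=\rho^{-2}\,\mathbb E[zf(w+z)]$ we get $\|\nabla F\|\le1/\rho$. So $\|\nabla\Psi\|\le4\sqrt n$ almost everywhere, and $\nabla\Psi=0$ outside $\{3/8\le F\le5/8\}$. By (2.1),

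$$2\,\omega(A)(1-\omega(A))=\int\Big|f-\int f\,d\gamma\Big|\,d\gamma\le4\int|f-F|\,d\gamma+8\sqrt n\ \gamma\{3/8\le F\le5/8\}.$$

By (5.9) and (5.11), the right-hand side is $O(\Delta^4n^{3/2}\omega(M))$. ■

## 6. Polytopes with light separators

Our examples consist of three parallel layers, of which the middle one protrudes only slightly. In this section we maximize instead of minimizing, which does not change $\omega$.

Let $\mathcal D$ be a finite set of at least two nonzero vectors in $\mathbb Z^q$, and put

$$h(y)=\sum_{d\in\mathcal D}|d^Ty|,\qquad\delta(y)=\min_{d\in\mathcal D}|d^Ty|.$$

The zonotope $Z=\sum_{d\in\mathcal D}[-d,d]$ has support function $h$. Let $Z'\subseteq Z$ be the convex hull of the zonotopes obtained by omitting one summand. It is a lattice polytope with support function $h-\delta$. Expectations below refer to a standard Gaussian vector $y\in\mathbb R^q$.

**Lemma 6.1.** *(a) If $\mathcal D$ consists of the $q$ unit vectors, then $\mathbb E\delta\le2/q$.*

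*(b) Let $q\ge4$, and let the indices be partitioned into blocks of the same even size $b$. If $\mathcal D$ consists of the vectors $\mathbf e^i-\mathbf e^j$ with $i<j$ in a common block, then $\mathbb E\delta=O(1/(bq))$.*

*Proof.* (a) We have $\Pr[|y_1|>t]\le e^{-t/2}$, so $\Pr[\delta>t]\le e^{-qt/2}$.

(b) Fix $t>0$. In each block, add $t(l-(b+1)/2)$ to the $l$th smallest coordinate, for $l=1,\dots,b$. This piecewise translation $y\mapsto\tilde y$ is a bijection from $\{\delta>0\}$ to $\{\delta>t\}$. The ordered coordinates $y_{(l)}$ of a block satisfy $\sum_l(2l-b-1)y_{(l)}=\sum_{i<j}|y_i-y_j|$. Hence $\|\tilde y\|^2\ge\|y\|^2+th(y)$, and so

$$\Pr[\delta>t]\le\mathbb E\,e^{-th/2},\qquad\mathbb E\delta\le2\,\mathbb E[1/h].$$

The complete graph on $b$ vertices splits into $b-1$ perfect matchings. So $\mathcal D$ splits into $b-1$ sets of $q/2$ pairwise orthogonal vectors. Thus $h$ is at least a sum of $k=(b-1)\lfloor q/4\rfloor$ terms $h_l=|d^Ty|+|d'^Ty|$ with $d\perp d'$. These terms have the same law, and $\mathbb E[1/h_l]$ is a finite absolute constant. By convexity, $1/h\le k^{-2}\sum_l1/h_l$. Therefore $\mathbb E[1/h]=O(1/k)$. ■

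**Proof of Theorem 1.2.** Put $r=\lfloor n/2\rfloor$. We construct $P$ in $\mathbb R^r\times\mathbb R^q$ with $r/2\le q\le r$, so that each coordinate has range at most $\Delta$. Translating $P$ and appending zero coordinates changes neither the graph nor the weights. For a Gaussian objective function $(y',y)$, put $s=\mathbf 1^Ty'$. This variable is symmetric, is independent of $y$, and has density at most $1/\sqrt r$.

*The case $2\le\Delta<8$.* Take $q=r$ and $\mathcal D$ as in Lemma 6.1(a). Let $P$ be the convex hull of the layers

$$\{\mathbf 0\}\times Z',\qquad\{\mathbf 1\}\times Z,\qquad\{2\cdot\mathbf 1\}\times Z'.$$

Each coordinate has range $2$. The maxima of the objective function over the layers are

$$h-\delta,\qquad s+h,\qquad 2s+h-\delta.$$

Put $s_1=-\delta$ and $s_2=\delta$.

*The case $\Delta\ge8$.* Let $K=\lfloor\Delta/2\rfloor$, let $b$ be the largest even integer not exceeding $\min\{\Delta/4,r\}$, and let $q=b\lfloor r/b\rfloor$. Take $\mathcal D$ as in Lemma 6.1(b). Let $P$ be the convex hull of the layers

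$$\{\mathbf 0\}\times(Z+Z),\qquad\{K\mathbf 1\}\times(Z+Z'),\qquad\{(2K-1)\mathbf 1\}\times(Z'+Z').$$

Each coordinate has range at most $\max\{2K-1,4(b-1)\}\le\Delta$. The three maxima are

$$2h,\qquad Ks+2h-\delta,\qquad(2K-1)s+2h-2\delta.$$

Put $s_1=\delta/K$ and $s_2=\delta/(K-1)$.

In both cases the first layer is optimal exactly when $s\le s_1$, the second when $s_1\le s\le s_2$, and the third when $s\ge s_2$. So the first and the third layer are both optimal only if $s=\delta=0$. This condition defines a finite union of subspaces of codimension two, which contains no wall. Hence no edge of $P$ joins these two layers.

Let $A$ be the set of vertices in the first layer. Then $N(A)$ lies in the second layer, and Lemma 6.1 gives

$$\omega(N(A))\le\frac{\mathbb E[s_2-s_1]}{\sqrt r}=O\left(\frac1{\Delta^2\min\{\Delta,n\}\,n^{3/2}}\right).$$

Finally, $|\omega(A)-1/2|\le\mathbb E\delta/\sqrt r$, which is at most $1/4$ once $n$ exceeds an absolute constant. ■

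**Remark 6.1.** Adding the unit cube makes these examples full-dimensional at the cost of increasing $\Delta$ by one. The Minkowski sum only refines the normal fan, so the three regions of objective functions still give a separator of the same weight.

**Remark 6.2.** The path length in [5] depends only on the number of distinct values of each component. Expansion cannot be bounded in these terms. The rhombus with vertices $(\pm T,0)$ and $(0,\pm1)$ has three values in each component. Its two vertices $(0,\pm1)$ have weight $O(1/T)$ and separate two vertices of weight close to $1/2$.

## 7. Conclusions

When vertices are weighted by the solid angles of their normal cones, the worst-case vertex expansion of lattice polytopes in $[0,\Delta]^n$ has order $n^{-1/2}$ for $\Delta=1$ and order $n^{-3/2}$ for every fixed $\Delta\ge2$. We have not determined the exact dependence on $\Delta$: for $\Delta\le n$ it lies between $\Delta^{-4}$ and $\Delta^{-3}$. Also, Corollary 1.1(b) only asserts the existence of a Markov chain. We do not know whether the steps of such a chain can be carried out efficiently with verification and feasibility oracles.

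## Appendix

**Proof of Lemma 2.1.** If two vertices $x,x'$ agree in the components $i$ and $j$, then $y^T(x-x')$ is constant on every $ij$-plane. So they cannot both occur as unique minimizers on that plane. This leaves at most $(\Delta+1)^2\le4\Delta^2$ cones. The argument for lines is the same, with one component.

A generic plane is tiled by its intersections with these cones. If it meets a wall in positive length, then it crosses the relative interior of that wall, so the intersection is a common side of two tiles. Different walls give different pairs of tiles. The adjacency graph of the tiles is simple and planar, so it has at most $12\Delta^2$ edges. ■

**Proof of Lemma 2.2.** Three vertices of a polytope are never collinear, so $u$ and $v$ are linearly independent and $s\ge2$. The norm bounds follow from $\|u\|_\infty,\|v\|_\infty\le\Delta$. Group the $s$ nonzero vectors $(u_i,v_i)$ into classes of parallel vectors. There are at least two classes. The pairs from different classes form a connected graph on $s$ vertices, so there are at least $s-1\ge s/2$ such pairs. For each of them, $u_iv_j-u_jv_i$ is a nonzero integer. ■

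**Proof of Proposition 1.1.** Let $g^0,g^1$ be independent standard Gaussian vectors. For $s\in\{0,1\}^n$, let $x(s)$ be the minimizer of the objective function with coefficients $g_i^{s_i}$. It is almost surely unique and has law $\omega$. If $s$ and $s'$ differ in one position, then the two objective functions almost surely lie on a generic line. By Lemma 2.1, $x(s)$ and $x(s')$ are then equal or adjacent.

Let $T=\{s:x(s)\in A\}$, and let $t$ be its density in $\{0,1\}^n$. The outer vertex boundary of $T$ is mapped into $N(A)$. By a standard consequence of Harper's theorem [12], this boundary has density $\Omega(t(1-t)/\sqrt n)$. Hence

$$\omega(N(A))=\Omega\big(\mathbb E[t(1-t)]/\sqrt n\big).$$

Choose $s,s'$ independently and uniformly. The vertices $x(s)$ and $x(\mathbf 1-s)$ are independent, so exactly one of them lies in $A$ with probability $2\omega(A)(1-\omega(A))$. In that event, $A$ separates $x(s')$ from one of them. Each of these two separations has probability $2\,\mathbb E[t(1-t)]$. Therefore $\mathbb E[t(1-t)]\ge\omega(A)(1-\omega(A))/2$.

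On the cube, $\omega$ is uniform, and the Hamming ball of radius $\lfloor n/2\rfloor$ attains the order $n^{-1/2}$. ■
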